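\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hot}{\lambda_{\rm hot}}
\newcommand{\Lsw}{\Lambda_{\rm sw}}

\begin{document}
\title{\large\bf The critical dimension of replica exchange preconditioned Langevin diffusion for Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
Langevin diffusion preconditioned by the prior covariance is stable under mesh refinement. Ou, Zhang and Lin combined it with replica exchange in order to sample multimodal posteriors. We determine how far the mesh can be refined before the benefit of the exchange is lost. At fixed temperatures, the gain in spectral gap is exponentially small in the number $n$ of Karhunen--Lo\`eve modes, even with infinitely fast swapping. In the joint limit of low temperature and high dimension, we find the exact exponential rate of the relaxation time. The formula holds for any fixed number of chains and needs no nondegeneracy of the energy. For two chains, each well contributes the median of three numbers: its barrier at the high temperature, its barrier at the low temperature, and an explicit entropic barrier. Below the resulting critical dimension, if the global minimizer is unique, the gap is asymptotically equal to that of the hottest chain, prefactor included. The formula sees only the number of coefficients that are exchanged. Hence exchanging a slowly growing number of leading coefficients keeps the full acceleration on all meshes, although the laws of the chains become mutually singular. We also derive the minimax choice of temperatures.

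\section{Introduction}

Markov chain Monte Carlo methods for inverse problems should not deteriorate when the unknown function is resolved more finely. The preconditioned Crank--Nicolson (pCN) methods achieve this by discretizing a diffusion that is well defined on function space \cite{CRSW,HSV}. They remain slow on multimodal posteriors, because a diffusion at temperature $\tau$ needs a time of order $e^{H/\tau}$ to cross a barrier of height $H$ \cite{HKS,BD}.

Replica exchange runs hotter copies of the diffusion and lets them trade states with the cold one \cite{DLPD,CCDPW}. Ou, Zhang and Lin \cite{OZL} joined the two ideas in the replica exchange preconditioned Langevin diffusion (repLD) and its pCN discretization. They showed that the swaps add a nonnegative term to the Dirichlet form. Their experiments use temperature ratios from $15$ to $40$ for one or two unknowns, and the ratio $1.5$ for fifteen unknowns.

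The two ingredients are in conflict. In the repLD the temperature multiplies the prior covariance $B$, so the chains have the reference measures $\cN(m,\tau_iB)$. Each chain has a limit on function space, but the limiting laws are mutually singular. How many modes can be retained before the acceleration is lost, and can faster swapping compensate? This question does not arise when only the likelihood is tempered, as in \cite{LMNT}.

It is well known that the mean acceptance probability of a swap decays with the dimension \cite{Kofke,ARR}. Machta \cite{Machta} studied the consequences in a two-well model with Gaussian energies, and Lu and Vanden-Eijnden \cite{LV} examined infinite swapping for a harmonic energy. Rigorous lower bounds on the spectral gap are given in \cite{WSH1,LS,DT,Son,Rudzis}, and upper bounds in \cite{WSH2}. The closest work is that of Menz, Schlichting, Tang and Wu \cite{MSTW}. They treat two chains with infinite swapping, in a fixed dimension, for a Morse energy with a unique global minimizer. They bound the Poincar\'e constant by the Eyring--Kramers expression of the hot chain, plus a term that depends on the dimension and on the temperature ratio, and they prove the Eyring--Kramers term optimal in dimension one. We know of no earlier result that identifies the exponential rate of the gap on a general landscape when the dimension grows. The mean acceptance probability does not determine this rate, as Section 4.2 shows.

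We study a family of processes in which a swap exchanges the first $k$ of the $n$ coefficients. The case $k=n$ is the repLD. Exchanging part of a state is an old device \cite{LW,HLB,Weare}, and it was recently used for quantum systems with a local bottleneck \cite{CBDL}. What is new here is the sharp analysis, which gives the following results.

\begin{enumerate}
\item At fixed temperatures, the gap of the repLD approaches that of the uncoupled chains exponentially fast in $n$, uniformly in the swapping intensity.
\item For temperatures of order $\eps\to0$ and $\eps k\to\alpha\in[0,\infty]$, we compute the exponential rate of the gap. It is independent of $n\ge k$ and of the intensity $c\in[1,\infty]$.
\item Below the critical value of $\alpha$, and for a unique global minimizer, the ratio of the gap to that of the hottest chain tends to one. With a truncated exchange this holds uniformly in $n$.
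\item For a given number of chains, one explicit geometric ladder is the unique minimax choice of temperatures.
\end{enumerate}

Section 2 defines the processes and states the first two results, and Section 3 contains the other two. Section 4 evaluates the formulas for double wells. Section 5 discusses limitations. The longer proofs are in the Appendix.

\section{Replica exchange under mesh refinement}

\subsection{Bayesian inference on function space}

Let the prior be $\cN(m,B)$ on a separable Hilbert space. The covariance $B$ has finite trace, eigenvalues $b_1\ge b_2\ge\dots>0$ and orthonormal eigenvectors $e_j$. Let $\psi$ be the negative log-likelihood. We assume throughout that $\psi$ is $C^2$ and that
\begin{equation}\label{ass}
\|\nabla\psi\|\le K,\qquad \|\nabla^2\psi\|\le K .
\end{equation}
This holds for Gaussian observation noise and a $C^2$ forward map that is bounded together with its first two derivatives.

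Write $\xi=m+\sum_j\sqrt{b_j}\,x_je_j$ and $|x|_B^2=\sum_jb_jx_j^2$. The energy is
\[
U(x)=\tfrac12|x|^2+\Psi(x),\qquad \Psi(x)=\psi(\xi)+\text{const},\qquad x\in\ell^2 ,
\]
and \eqref{ass} becomes
\begin{equation}\label{assx}
|\nabla\Psi(x)[z]|\le K|z|_B,\qquad |\nabla^2\Psi(x)[z,z']|\le K|z|_B|z'|_B .
\end{equation}
The energy is coercive and $\Psi$ is weakly continuous on bounded sets, so $U$ has a global minimizer. We fix one, call it $x_*$, and choose the constant so that $U(x_*)=0$.

The barrier seen from $x$ and the critical depth are
\[
H(x)=\inf_\gamma\max_tU(\gamma(t))-U(x),\qquad H_*=\sup_xH(x),
\]
where $\gamma$ ranges over continuous paths from $x$ to $x_*$. We have $H_*<\infty$, since $U$ increases along rays outside a ball. The problem is discretized by restricting $U$ to the space $\R^n$ of the first $n$ coefficients.

\subsection{Replica exchange with $k$ exchanged modes}

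Take $M$ temperatures $\tau_1<\dots<\tau_M$. In the coordinates $x$, the diffusions preconditioned by $B$ are
\[
dx^i_t=-\nabla U(x^i_t)\,dt+\sqrt{2\tau_i}\,dW^i_t\quad\text{in }\R^n,\qquad i=1,\dots,M.
\]
Their invariant densities are $\pi_i\propto e^{-U/\tau_i}$. Put $\Pi=\pi_1\otimes\dots\otimes\pi_M$. For $1\le k\le n$, let $S_i$ exchange the first $k$ coefficients of $x^i$ and $x^{i+1}$. The move $S_i$ is made at rate $c\min\{1,\Pi\circ S_i/\Pi\}$. For $M=2$ and $k=n$ this is the repLD of \cite{OZL}.

The process is reversible for $\Pi$, with Dirichlet form and spectral gap
\begin{gather*}
\cE^c(f)=\sum_{i=1}^M\tau_i\int|\nabla_if|^2d\Pi+\frac c2\sum_{i=1}^{M-1}\int(f\circ S_i-f)^2\min\{\Pi,\Pi\circ S_i\},\\
\lambda^c=\inf_f\frac{\cE^c(f)}{\Var_\Pi f}.
\end{gather*}
Thus $e^{-2\lambda^ct}$ is the best decay rate of the $\chi^2$-divergence that is valid for all initial laws. We define $\lambda^\infty$ as the infimum of $\cE^0(f)/\Var_\Pi f$ over functions invariant under all the $S_i$. This corresponds to infinite swapping \cite{DLPD}. The gap $\lambda^c$ is nondecreasing in $c\in[0,\infty]$, and $\lambda^0$ is the smallest of the gaps of the single chains.

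\subsection{Fixed temperatures}

\begin{thm}[Loss of acceleration]\label{loss}
Fix the temperatures and let $k=n$. There are $C,\kappa>0$, independent of $n$, such that
\[
\lambda^0\le\lambda^c\le\lambda^0+Ce^{-\kappa n}\qquad\text{for all }n\ge1,\ c\in[0,\infty].
\]
\end{thm}

In particular, a small acceptance probability cannot be offset by a large intensity. The chains live near spheres of different radii, and the diffusion itself must bring them together before a swap has any effect.

\subsection{The relaxation exponent}

To locate the transition we let the barriers and the dimension grow together. Fix $\beta_1>\dots>\beta_M>0$. Let $k,n,c$ depend on a parameter $\eps\to0$ in any way such that
\begin{equation}\label{regime}
\tau_i=\eps/\beta_i,\qquad k\to\infty,\qquad \eps k\to\alpha\in[0,\infty],\qquad n\ge k,\qquad c\in[1,\infty].
\end{equation}
In Bayesian terms, the noise variance and the prior covariance are both multiplied by $\tau_1$. This is the small-noise limit with a fixed regularization parameter.

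For $i<M$ and $a\in\R$ define the entropic barrier
\begin{equation}\label{Theta}
\Theta_i(a)=\max_{0\le\theta\le\beta_i-\beta_{i+1}}\{\alpha J_i(\theta)-\theta a\},\qquad
J_i(\theta)=\frac12\log\frac{(\beta_i-\theta)(\beta_{i+1}+\theta)}{\beta_i\beta_{i+1}},
\end{equation}
and put $\Theta_i\equiv\infty$ if $\alpha=\infty$. It is the cost of a swap when chain $i$ sits in a well that is higher by $a$ than the well of chain $i+1$. It is nonnegative and nonincreasing in $a$, and
\[
\Theta_i(0)=\alpha I_i,\qquad I_i=\log\frac{\tau_i+\tau_{i+1}}{2\sqrt{\tau_i\tau_{i+1}}}.
\]
Finally let
\[
\Lsw=\sup_{x\in\ell^2}\ \max_{i<M}\ \min\{\beta_iH(x),\,\Theta_i(U(x))\},
\]
with $\Lsw=0$ if $M=1$.

\begin{thm}[Relaxation exponent]\label{main}
In the regime \eqref{regime},
\[
\lim_{\eps\to0}\eps\log\frac1{\lambda^c}=\Lambda:=\max\{\beta_MH_*,\ \Lsw\}.
\]
For two chains this reads
\[
\Lambda=\sup_x\ \operatorname{median}\{\beta_2H(x),\ \Theta_1(U(x)),\ \beta_1H(x)\}.
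\]
\end{thm}

A chain can leave a well by climbing out, or by handing its state to the next hotter chain, and it takes the cheaper option. The hottest chain can only climb. Successive costs combine by a maximum rather than by a sum. The exponent rises from $\beta_MH_*$ at $\alpha=0$ to $\beta_1H_*$ at $\alpha=\infty$, which is the exponent of the cold chain alone.

\section{Retaining the acceleration}

\subsection{Subcritical dimensions and truncated exchange}

Let $\hot$ be the spectral gap of the single diffusion in $\R^n$ at temperature $\tau_M$. Theorem \ref{main} for one chain gives $\eps\log\hot\to-\beta_MH_*$. So $\lambda^c/\hot$ is exponentially small if $\Lsw>\beta_MH_*$. On the other side of this threshold not even a constant factor is lost.

\begin{thm}[Exact asymptotics]\label{sharp}
In the regime \eqref{regime}, suppose that $x_*$ is the only global minimizer of $U$ and that $\Lsw<\beta_MH_*$. Then $\lambda^c/\hot\to1$.
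\end{thm}

Since $\Lsw\le\alpha\max_iI_i$, the inequality $\Lsw<\beta_MH_*$ holds on every landscape as soon as $\alpha\max_iI_i<\beta_MH_*$. This restricts $k$ and puts no restriction on $n$. As $n$ and $c$ are arbitrary in \eqref{regime}, we obtain a uniform statement.

\begin{cor}[Mesh-independent acceleration]\label{trunc}
Let $k\to\infty$ and $\eps k\to0$. Then
\[
\sup_{n\ge k}\ \sup_{c\ge1}\ \Big|\eps\log\frac1{\lambda^c}-\beta_MH_*\Big|\to0 .
\]
If $H_*>0$ and the global minimizer is unique, then also $\sup_{n\ge k}\sup_{c\ge1}|\lambda^c/\hot-1|\to0$.
\end{cor}

On meshes with $\eps n\to\infty$, exchanging a few coefficients at unit intensity therefore beats exchanging all of them at infinite intensity. The ratio of the two gaps is $\exp\{((\beta_1-\beta_M)H_*+o(1))/\eps\}$. The diffusions are unchanged. A truncated swap costs two more forward solves, at the two proposed states, and the prior terms with $j>k$ cancel from its acceptance ratio.

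\begin{rem}
The proofs also cover a fixed finite-dimensional problem satisfying \eqref{ass}: take $r=k=n$ and $\alpha=0$ in the Appendix. Then $\Lsw=0$. For such energies and fixed temperature ratios, Theorem \ref{sharp} gives a two-sided counterpart of the bound in \cite{MSTW}. It holds in every dimension, for any number of chains, and at finite intensity.
\end{rem}

\subsection{Choice of the temperatures}

If $\alpha>0$ is imposed, hotter chains lower the energy barrier and raise the entropic one. Geometric ladders are customary \cite{Kofke,Rudzis}. Theorem \ref{main} singles out one of them.

\begin{thm}[Minimax ladder]\label{ladder}
Fix $\beta_1$, $M\ge2$ and $\alpha\in(0,\infty)$, and suppose that $H_*>0$. Let $\Lambda_o$ be the unique solution in $(0,\beta_1H_*)$ of
\begin{equation}\label{opt}
\Lambda_o=\alpha\log\cosh\frac{\log(\beta_1H_*/\Lambda_o)}{2(M-1)} .
\end{equation}
The geometric ladder that ends at $\beta_M=\Lambda_o/H_*$ has $\Lambda=\Lambda_o$. If $H(x)=H_*$ at some global minimizer $x$, every other ladder has $\Lambda>\Lambda_o$.
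\end{thm}

\begin{proof}
On the given interval the right side of \eqref{opt} decreases from $\infty$ to $0$, so there is exactly one solution. Put $\rho=(\beta_1H_*/\Lambda_o)^{1/(M-1)}$. Since $I_i=\log\cosh(\frac12\log(\beta_i/\beta_{i+1}))$, we have $\alpha I_i\le\Lambda_o$ exactly when $\beta_i/\beta_{i+1}\le\rho$. The geometric ladder thus has $\Lsw\le\Lambda_o=\beta_MH_*$.

Conversely, let $\Lambda\le\Lambda_o$, and let $j$ be the first index with $\beta_jH_*\le\Lambda_o$. For $i<j$, evaluating at $x$ gives $\min\{\beta_iH_*,\alpha I_i\}\le\Lambda_o$, so $\beta_i/\beta_{i+1}\le\rho$. But $\beta_1/\beta_j\ge\rho^{M-1}$. Hence $j=M$ and all the ratios equal $\rho$.
\end{proof}

Expanding \eqref{opt} as $\alpha\to\infty$ gives
\[
\beta_1H_*-\Lambda_o\sim\sqrt8\,(M-1)(\beta_1H_*)^{3/2}\alpha^{-1/2}.
\]
Retuning the temperatures therefore saves only a vanishing fraction of the exponent.

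\section{Examples}

We evaluate the formulas for the repLD itself, so $M=2$ and $k=n$. Suppose that $U$ has exactly two local minimizers, $x_*$ and $x'$. Put $\Delta=U(x')$ and $H=H(x')>0$. The supremum in Theorem \ref{main} is then attained at $x'$.

\subsection{Wells of equal depth}

The case $\Delta=0$ occurs when the prior and the data cannot distinguish $\xi$ from $-\xi$. To leading order,
\[
\log\frac1{\lambda^c}\simeq\operatorname{median}\Big\{\frac H{\tau_2},\ \ n\log\frac{\tau_1+\tau_2}{2\sqrt{\tau_1\tau_2}},\ \ \frac H{\tau_1}\Big\}.
\]
For $\tau_2/\tau_1=15$, the acceleration begins to decline at $n\approx0.092\,H/\tau_1$ and is gone at $n\approx1.38\,H/\tau_1$. For $\tau_2/\tau_1=1.5$, these dimensions are about $33\,H/\tau_1$ and $49\,H/\tau_1$. This is consistent with the much smaller ratio that \cite{OZL} use in their largest example.

\subsection{Wells of unequal depth}

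Let $\Delta>0$, and set
\[
\alpha_-=\min_\theta\frac{\beta_2H+\theta\Delta}{J_1(\theta)},\qquad
\alpha_+=\min_\theta\frac{\beta_1H+\theta\Delta}{J_1(\theta)},
\]
where $0<\theta<\beta_1-\beta_2$. For $\alpha<\alpha_-$ we have $\lambda^c\sim\hot$. For $\alpha_-\le\alpha\le\alpha_+$ the exponent is $\Theta_1(\Delta)$. For $\alpha\ge\alpha_+$ it is $\beta_1H$.

By concavity of $J_1$, we have $\Theta_1(\Delta)=0$ at $\alpha=2\Delta/(\beta_2^{-1}-\beta_1^{-1})$, so $\lambda^1\sim\hot$ there. However, Lemma \ref{red}(b) bounds the mean acceptance probability by
\[
\Big(\int\sqrt{\pi_1\pi_2}\Big)^2=e^{-(\alpha I_1+o(1))/\eps}.
\]
If $\Delta/H$ is large, then $\alpha I_1>\beta_1H$. The equilibrium rate of accepted swaps is then exponentially smaller than the gap of the cold chain alone, and yet the swaps give the full acceleration. They become likely when the cold chain is in the wrong well.

\section{Conclusions}

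The repLD has a critical dimension of order $1/\tau_1$. Beyond it the acceleration declines and then disappears, at any swapping intensity. The loss is caused by exchanging the high modes, and a truncated exchange avoids it on all meshes.

Our results concern the continuous-time process with a fixed number of chains, under assumption \eqref{ass}. We have not analysed the time discretization or run numerical experiments. The prefactor remains open above the critical dimension and in the case of several global minimizers.

\section*{Appendix}

We use three standard facts from \cite{BGL}.
\begin{itemize}
\item A density proportional to $e^{-Q}$ with $\nabla^2Q\ge\rho I$, $\rho>0$, satisfies $\Var g\le\rho^{-1}\E|\nabla g|^2$ and $\operatorname{Ent}(g^2)\le2\rho^{-1}\E|\nabla g|^2$.
\item Adding a bounded function $P$ to $Q$ multiplies these constants by at most $e^{\sup P-\inf P}$.
\item The logarithmic Sobolev inequality makes the diffusion semigroup a contraction from $L^2$ to $L^4$, after a time that depends only on its constant.
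\end{itemize}

Fix $r\ge1$ with $Kb_{r+1}\le\frac12$, and write $x=(u,v)$ with $u\in\R^r$. By \eqref{assx}, $\nabla_v^2U\ge\frac12I$. Constants $C,\kappa>0$ may change from line to line, and they never depend on $n$, $k$ or $\eps$.

We note one crude bound. Integration by parts under $\pi_i$ gives $\operatorname{Cov}(x_1,\partial_1U)=\tau_i$ and $\Var(\partial_1U)\le\tau_i(1+Kb_1)$. Hence $\Var(x_1)\ge\tau_i/(1+Kb_1)$. The invariant function $\sum_ix^i_1$ then yields
\begin{equation}\label{crude}
\lambda^\infty\le1+Kb_1 .
\end{equation}

\subsection*{Proof of Theorem \ref{loss}}

\begin{proof}
We first check a logarithmic Sobolev inequality that is uniform in $n$, by a smoothing argument usually attributed to Miclo. Let $\Psi_\rho(u,v)=\E\Psi(u+\rho Z,v)$ with $Z\sim\cN(0,I_r)$. Then $|\Psi-\Psi_\rho|\le K\rho\sqrt{rb_1}$. By Gaussian integration by parts, the $uu$ and $uv$ blocks of $\nabla^2\Psi_\rho$ have norm at most $K\sqrt{b_1}/\rho$. The $vv$ block has norm at most $\frac12$. So $I+\nabla^2\Psi_\rho\ge\frac14I$ for a large fixed $\rho$, and the inequality follows.

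Let chain $i$ have gap $\lambda^0$. Its spectrum is discrete, because $|\nabla U|\to\infty$ and $\Delta U$ is bounded on $\R^n$. Let $g$ be an eigenfunction for $\lambda^0$, with mean zero and variance one under $\pi_i$. Hypercontractivity and \eqref{crude} give $\|g\|_{L^4(\pi_i)}\le C$.

Let $\varphi\in[0,1]$ be a radial cutoff with $|\nabla\varphi|\le C$. It equals $1$ where $|x|/\sqrt{n\tau_i}$ is within $\eta$ of $1$, and $0$ where this distance exceeds $2\eta$. We have $|\Psi|\le C+K|x|_B$, and each exponential moment of $|x|_B$ under $\cN(0,\tau_lI_n)$ is bounded uniformly in $n$. Hence the normalizing constant of $\pi_l$ relative to this Gaussian is bounded above and below, and the relative density is bounded in $L^2$. Gaussian concentration and the Cauchy--Schwarz inequality give
\[
\pi_i(\varphi<1)\le Ce^{-\kappa n},\qquad\text{and then}\qquad \int_{\{\varphi<1\}}g^2d\pi_i\le Ce^{-\kappa n}.
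\]
For $l\ne i$, small fixed $\eta$ and large $n$, we have on the support of $\varphi$
\[
\log\frac{\pi_l}{\pi_i}=\frac n2\Big(\log\frac{\tau_i}{\tau_l}+1-\frac{\tau_i}{\tau_l}+O(\eta)\Big)+O(\sqrt n)\le-\kappa n .
\]
Testing the eigenvalue equation against $g\varphi^2$ gives
\[
\tau_i\int|\nabla(g\varphi)|^2d\pi_i=\lambda^0\int g^2\varphi^2d\pi_i+\tau_i\int g^2|\nabla\varphi|^2d\pi_i\le\lambda^0+Ce^{-\kappa n}.
\]
The function $f=\sum_l(g\varphi)(x^l)$ is invariant under swaps. It satisfies $\cE^0(f)\le\lambda^0+Ce^{-\kappa n}$ and $\Var_\Pi f\ge\Var_{\pi_i}(g\varphi)\ge1-Ce^{-\kappa n}$. This proves the theorem for large $n$, and \eqref{crude} covers the remaining $n$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

From now on we work in the regime \eqref{regime}, and $X\lesssim Y$ means $X\le e^{o(1)/\eps}Y$. By density, lower bounds on the gap need only be checked on smooth functions $f$ that are constant outside a compact set. All estimates are uniform in $f$.

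Let $V_n(u)$ be the minimum of $U(u,v)$ over $v\in\R^{n-r}$, attained at $h_n(u)$. Let $V$ and $h$ be the same objects for $n=\infty$. The map $h$ is continuous by strong convexity. The function $V(u)-\frac12|u|^2$ is Lipschitz, and $\min V=V(u_*)=0$, where $x_*=(u_*,h(u_*))$.

Put $H(u)=H((u,h(u)))$. This is also the barrier from $u$ to $u_*$ in the landscape $V$, since projecting a path does not raise its energy and $h$ lifts paths at equal energy. For $x=(u,v)$ we have $U(x)\ge V(u)$. We also have $H(x)\le H(u)$, because the segment from $x$ to $(u,h(u))$ stays below $U(x)$. Since $\Theta_i$ is nonincreasing, $H_*$ and $\Lsw$ can be computed from $V(u)$ and $H(u)$ alone.

Let $\nu_i$ be the density of $u$ under $\pi_i$. Write $\nu=\bigotimes_i\nu_i$, $\bu=(u^1,\dots,u^M)$ and $\Phi(\bu)=\sum_i\beta_iV(u^i)$. Part (c) of the next lemma is a two-scale estimate in the manner of \cite{GOVW}.

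\begin{lem}\label{red}
\begin{enumerate}
\item[(a)] $0\le V_n-V\le K^2b_{n+1}/2$.
\item[(b)] For all $u$ and $\tau>0$,
\[
\int_{\R^{n-r}} e^{-U(u,v)/\tau}dv=(2\pi\tau)^{(n-r)/2}e^{-V_n(u)/\tau+\vartheta},\qquad|\vartheta|\le K\tr B .
\]
Consequently $\nu_i(u)=e^{-(\beta_iV(u)+o(1))/\eps}$ uniformly on $\R^r$.
\item[(c)] Let $F(\bu)=\E[f\,|\,\bu]$ and $\delta_r=4K^2b_1b_{r+1}$. Then
\[
\E\Var(f\,|\,\bu)\le2\cE^0(f),\qquad \sum_i\tau_i\int|\nabla_iF|^2d\nu\le(1+\delta_r)\cE^0(f).
\]
\item[(d)] There are $R,C$ such that, for $\tau_i\le1$ and bounded $C^1$ functions $g$,
\[
\int g^2d\nu_i\le C\int_{|u|\le R}g^2d\nu_i+C\tau_i\int|\nabla g|^2d\nu_i .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Appending coefficients $w$ beyond the $n$th changes $U$ by at least $\frac12|w|^2-K\sqrt{b_{n+1}}|w|\ge-K^2b_{n+1}/2$.

(b) With $z=v-h_n(u)$, Taylor's formula gives $|U-V_n(u)-\frac12|z|^2|\le\frac K2|z|_B^2$. So $e^\vartheta$ lies between the two products $\prod_{r<j\le n}(1\pm Kb_j)^{-1/2}$. The last claim follows from (a) and from $\int e^{-\beta_iV/\eps}du=e^{o(1)/\eps}$.

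(c) Given $\bu$, the $v^i$ are independent and have Poincar\'e constants at most $2\tau_i$. This gives the first bound. For a unit direction $e$ in the variable $u^i$,
\[
\partial_eF=\E[\partial_ef\,|\,\bu]-\tau_i^{-1}\operatorname{Cov}(f,\partial_eU(x^i)\,|\,\bu).
\]
Since $|\nabla_v\partial_eU|\le K\sqrt{b_1b_{r+1}}$, the Poincar\'e inequality in $v^i$ bounds the last term by $(\delta_r\E[|\nabla_{v^i}f|^2\,|\,\bu])^{1/2}$. By Cauchy--Schwarz, $|\nabla_iF|^2\le(1+\delta_r)\E[|\nabla_if|^2\,|\,\bu]$.

(d) We have $-\tau_i\nabla\log\nu_i=u+\E[\nabla_u\Psi\,|\,u]$, and the last term is bounded by $K\sqrt{b_1}$. Integrating $\operatorname{div}(g^2u)$ by parts gives
\[
\int g^2\big(|u|^2-K\sqrt{b_1}|u|\big)d\nu_i\le\int\Big(\tau_irg^2+\tfrac12|u|^2g^2+2\tau_i^2|\nabla g|^2\Big)d\nu_i .
\]
Choose $R,C$ such that $\frac12|u|^2-K\sqrt{b_1}|u|-r\ge1-C\mathbf 1_{\{|u|\le R\}}$.
\end{proof}

The next lemma produces the entropic barrier, by Chernoff's change of measure.

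\begin{lem}\label{overlap}
Let $\alpha<\infty$ and $\omega_i(\bu)=\int\min\{\Pi,\Pi\circ S_i\}\,dv^1\cdots dv^M$. Uniformly in $\bu$,
\[
\omega_i(\bu)\gtrsim e^{-\Phi_i(\bu)/\eps},\qquad \Phi_i(\bu):=\Phi(\bu)+\Theta_i\big(V(u^i)-V(u^{i+1})\big).
\]
\end{lem}

\begin{proof}
The other chains contribute the factors $\nu_l(u^l)$, so we may take $M=2$ and $i=1$. Put $z^l=v^l-h_k(u^l)$, where $h_k$ is padded with zeros. The swap exchanges $u^1$ with $u^2$, and $z^1_j$ with $z^2_j$ for $r<j\le k$. It fixes the other coefficients of $z^1$ and $z^2$. At the minimizer, $(h_k)_j=-\partial_j\Psi(u,h_k)$ for $r<j\le k$. So \eqref{assx} gives
\[
\big|U(u,h_k+z)-V_k(u)-\tfrac12|z|^2\big|=\big|\langle h_k,z\rangle+\Psi(u,h_k+z)-\Psi(u,h_k)\big|\le2K|z|_B .
\]
Let $p$ be $e^{-\Phi(\bu)/\eps}$ times the density of $\cN(0,\tau_1I)\otimes\cN(0,\tau_2I)$ at $(z^1,z^2)$, and let $p'=p\circ S_1$. By Lemma \ref{red}(a,b),
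\begin{equation}\label{minp}
\min\{\Pi,\Pi\circ S_1\}\gtrsim\min\{p,p'\}\,e^{-C(|z^1|_B+|z^2|_B)/\eps}.
\end{equation}
For $s\in[0,1]$ and $\theta=s(\beta_1-\beta_2)$, a Gaussian integral gives
\[
Z_s:=\int p^{1-s}(p')^s\,dz^1dz^2=\exp\Big(-\frac{\Phi(\bu)-\theta(V(u^1)-V(u^2))}\eps-(k-r)J_1(\theta)\Big).
\]
Let $s$ minimize $Z_s$, so that $Z_s\gtrsim e^{-\Phi_1(\bu)/\eps}$. Let $\E_s$ refer to the density $p^{1-s}(p')^s/Z_s$. Under it the $z^l_j$ are independent centred Gaussians with variances at most $\tau_2$. Hence $\E_s|z^l|_B\le C\sqrt\eps$. Also,
\[
L:=\log\frac{p'}p=\text{const}+\frac{\beta_1-\beta_2}{2\eps}\sum_{r<j\le k}\big((z^1_j)^2-(z^2_j)^2\big)
\]
has variance at most $Ck$.

Since $\partial_s\log Z_s=\E_sL$, minimality gives $\E_sL\le0$ if $s>0$, and $\E_sL\ge0$ if $s<1$. In all cases $\E_s[sL_++(1-s)L_-]\le C\sqrt k$. Now
\[
\min\{p,p'\}=p^{1-s}(p')^s\,e^{-sL_+-(1-s)L_-}.
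\]
Jensen's inequality and \eqref{minp} yield $\omega_1\gtrsim Z_s\exp(-C\sqrt k-C/\sqrt\eps)$. This proves the lemma, because $k=O(1/\eps)$.
\end{proof}

We now adapt the path method of \cite{HKS}. A \emph{route} is a finite concatenation of line segments in $\R^{rM}$ and jumps $\bu\mapsto S_i\bu$ that ends at $\bu_*=(u_*,\dots,u_*)$. Its \emph{height} is the largest of the values of $\Phi$ on its segments and of $\Phi_i$ at the starting points of its jumps $S_i$. If $\alpha=\infty$, jumps are not allowed. Let $\bar F(\bu)$ be the Lebesgue mean of $F$ over the ball of radius $\eps$ about $\bu$, and put $f_*=\bar F(\bu_*)$.

\begin{lem}\label{routes}
Let $O$ be $\R^r$ or a closed ball in $\R^r$, and let $A\ge0$. Suppose that for every $\eta>0$, every $\bu$ with $u^M\in O$ is the start of a route of height at most $\Phi(\bu)+A+\eta$. Then
\[
\int_{\{u^M\in O\}}(f-f_*)^2d\Pi\lesssim e^{A/\eps}\,\cE^1(f).
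\]
\end{lem}

\begin{proof}
Let $D\subset\R^{rM}$ be compact. On balls of radius $\eps$ centred in $D$, the density $\nu$ varies by a factor $e^{o(1)/\eps}$. Lemma \ref{red}(b,c) and Jensen's inequality therefore give
\begin{equation}\label{loc}
\int_D(F-\bar F)^2d\nu\lesssim\cE^1(f),\qquad |\nabla\bar F(\bu)|^2\lesssim e^{\Phi(\bu)/\eps}\cE^1(f)\quad(\bu\in D).
\end{equation}
Next, write
\[
F-F\circ S_i=(F-f)+(f-f\circ S_i)+(f-F)\circ S_i .
\]
Square this and integrate against $\min\{\Pi,\Pi\circ S_i\}$. By Lemma \ref{red}(c), we get $\int(F-F\circ S_i)^2\omega_i\,d\bu\le12\,\cE^1(f)$. If $\alpha<\infty$, Lemma \ref{overlap} then gives
\begin{equation}\label{jump}
(\bar F(\bu)-\bar F(S_i\bu))^2\lesssim e^{\Phi_i(\bu)/\eps}\cE^1(f)\qquad(\bu\in D).
\end{equation}

Now let $D$ be a compact subset of $\{u^M\in O\}$. By compactness, finitely many routes serve all $\bu\in D$ after one short segment is prefixed, with height at most $\Phi(\bu)+A+2\eta$. These routes lie in a fixed compact set, and their lengths and numbers of jumps are bounded. Summing \eqref{loc} and \eqref{jump} along them gives
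\[
\nu(\bu)(\bar F(\bu)-f_*)^2\lesssim e^{(A+2\eta)/\eps}\cE^1(f)\qquad(\bu\in D).
\]
As $\eta$ is arbitrary, $\int_D(F-f_*)^2d\nu\lesssim e^{A/\eps}\cE^1(f)$. To remove the restriction to $D$, apply Lemma \ref{red}(d) to $F-f_*$ in each unbounded variable in turn. Finally, replacing $F$ by $f$ adds at most $2\cE^0(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By monotonicity in $c$, it suffices to show that $\lambda^1\gtrsim e^{-\Lambda/\eps}$ and $\lambda^\infty\lesssim e^{-\Lambda/\eps}$.

\medskip
\emph{Step 1: the lower bound on $\lambda^1$.} We build a route from $\bu$ in stages $i=M,M-1,\dots,1$. At the start of stage $i$, the chains $i+1,\dots,M$ are at $u_*$ and chain $i$ holds a point $u$. As long as the chain $l$ that holds $u$ satisfies $l<M$ and $\Theta_l(V(u))\le\Lsw$, apply $S_l$. Each such jump has height at most $\Lsw$ above the current value of $\Phi$. It lowers $\Phi$ by $(\beta_l-\beta_{l+1})V(u)\ge0$.

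When this stops, either $l=M$, or $\beta_lH(u)\le\Lsw$ by the definition of $\Lsw$. Move chain $l$ from $u$ to $u_*$ along a polygonal path on which $\Phi$ rises by at most $\beta_lH(u)+\eta\le\Lambda+\eta$. The completed stage does not increase $\Phi$. So the whole route has height at most $\Phi(\bu)+\Lambda+\eta$, and Lemma \ref{routes} gives
\begin{equation}\label{PI}
\Var_\Pi f\le\int(f-f_*)^2d\Pi\lesssim e^{\Lambda/\eps}\cE^1(f).
\end{equation}

\medskip
\emph{Step 2: reduction of the upper bound to $n=k$.} Put $\delta^2=\sum_{j>k}b_j$, so that $\delta\to0$. Let $w=(w_j)_{k<j\le n}$ have law $\cN(0,\tau_lI)$. The inequality $K|w|_B\le\delta+K^2|w|_B^2/(4\delta)$ gives, for large $k$,
\[
\E e^{K|w|_B/\tau_l}\le e^{\delta/\tau_l}\prod_{j>k}\Big(1-\frac{K^2b_j}{2\delta}\Big)^{-1/2}\lesssim1 .
\]
By Jensen's inequality also $\E e^{-K|w|_B/\tau_l}\gtrsim1$. By \eqref{assx}, the marginal of $\pi_l$ on the first $k$ coefficients is thus within a uniform factor $e^{o(1)/\eps}$ of the Gibbs density on $\R^k$. For functions of these coefficients, the variance and $\cE^0$ change by no more than such a factor. We may therefore assume $n=k$.

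\medskip
\emph{Step 3: an invariant test function.} If $\Lambda=0$, use \eqref{crude}. Otherwise put $\Theta_M=\infty$, and take any $i\le M$ and $u_0$ with
\[
A:=\min\{\beta_iH(u_0),\Theta_i(V(u_0))\}>0 .
\]
The supremum of these numbers is $\Lambda$, so it suffices to prove $\lambda^\infty\lesssim e^{-A/\eps}$.

Let $\bar V=V(u_0)+H(u_0)$, and let $\Omega$ be the component of $\{V<\bar V\}$ that contains $u_0$. It is bounded and $V=\bar V$ on its boundary. By the definition of $H$, its closure does not contain $u_*$. Put $a=\min_\Omega V\le V(u_0)$. For $0<\eta<H(u_0)$ let $\chi=\mathbf 1_\Omega\min\{1,(\bar V-V)/\eta\}$, which is Lipschitz. By Lemma \ref{red}(b),
\begin{equation}\label{chi}
\nu_l(\chi^2)=e^{-(\beta_la+o(1))/\eps},\qquad \nu_l(|\nabla\chi|^2)\lesssim e^{-\beta_l(\bar V-\eta)/\eps},\qquad \nu_l(\chi=0)\gtrsim1 .
\end{equation}
For each set $P\subset\{1,\dots,M\}$ of size $i$, define
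\[
D_P=\min_{l\notin P}U(x^l)-\max_{l\in P}U(x^l),\qquad f_P=\min\{1,(D_P)_+/\eps\}\prod_{l\in P}\chi(u^l),
\]
with $D_P=\infty$ if $i=M$. The function $f=\sum_Pf_P$ is invariant under all permutations of the chains. Write $f_0$ and $D_0$ for the case $P=\{1,\dots,i\}$.

On the set $\{U(x^1)\le\dots\le U(x^M)\}$ we have $f=f_0$, and hence $\nabla f=\nabla f_0$ almost everywhere on it. By the rearrangement inequality, sorting the chains into this order does not decrease $\Pi$. Since $|\nabla f|$ is permutation invariant,
\begin{equation}\label{sort}
\cE^0(f)\le M!\,\tau_M\int|\nabla f_0|^2d\Pi .
\end{equation}

\medskip
\emph{Step 4: its Rayleigh quotient.} Let $Z=\prod_{l\le i}\nu_l(\chi^2)$, and let $\E'$ refer to the product measure $Z^{-1}\prod_{l\le i}\chi(u^l)^2\,\Pi$. By Lemma \ref{red}(a,b), uniformly for $\beta$ in compact subsets of $(0,\infty)$,
\[
\int_{\R^k}\chi(u)^2e^{-\beta U/\eps}dx=(2\pi\eps/\beta)^{(k-r)/2}e^{-(\beta a+o(1))/\eps}.
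\]
The same holds with $\chi$ replaced by $1$ and $a$ by $0$. For $l\le i<l'$ and $0\le\theta\le\beta_i-\beta_{i+1}$, it follows that
\begin{align*}
T_{ll'}&:=\E'\big[e^{U(x^l)}\mathbf 1\{U(x^{l'})\le U(x^l)+\eps\}\big]\\
&\le e^\theta\,\E'e^{(\theta+\eps)U(x^l)/\eps}\ \E'e^{-\theta U(x^{l'})/\eps}
\lesssim e^{\theta a/\eps}\Big(\frac{\beta_l}{\beta_l-\theta-\eps}\cdot\frac{\beta_{l'}}{\beta_{l'}+\theta}\Big)^{(k-r)/2}.
\end{align*}
The last bracket is largest for $(l,l')=(i,i+1)$. If $\alpha<\infty$, the optimal $\theta$ in \eqref{Theta} gives $T_{ll'}\lesssim e^{-\Theta_i(a)/\eps}\le e^{-A/\eps}$. If $\alpha=\infty$, take $\theta=(\beta_i-\beta_{i+1})/2$. The bracket then stays below a constant less than one, and $\eps k\to\infty$ again gives $T_{ll'}\lesssim e^{-A/\eps}$.

On $\{D_0\le\eps\}$, the pair $(l,l')$ that realizes $D_0$ satisfies the indicator in $T_{ll'}$. Moreover $|\nabla U|^2\le C(1+U)$, so $|\nabla D_0|^2\le Ce^{U(x^l)}$ almost everywhere on this set. Together with \eqref{chi} and $\bar V-a\ge H(u_0)$, this gives
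\[
\frac1Z\int|\nabla f_0|^2d\Pi\lesssim\sum_{l\le i}e^{-\beta_l(\bar V-a-\eta)/\eps}+\sum_{l\le i<l'}T_{ll'}\lesssim e^{-(A-\beta_i\eta)/\eps}.
\]
Since $U\ge0$, we also have $\Pi(f^2)\ge\Pi(f_0^2)\ge Z(1-\sum T_{ll'})\ge Z/2$ for small $\eps$. The function $f$ vanishes when all the $\chi(u^l)$ do. By Cauchy--Schwarz and \eqref{chi},
\[
\Var_\Pi f\ge\Pi(f=0)\,\Pi(f^2)\gtrsim Z .
\]
Now \eqref{sort} yields $\lambda^\infty\lesssim e^{-(A-\beta_i\eta)/\eps}$. Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{sharp}}

\begin{proof}
The hypotheses give $H_*>0$ and $\Lambda=\beta_MH_*$. Recall that $\hot=e^{-(\Lambda+o(1))/\eps}$. Since $u_*$ is the only minimizer of $V$, the function $V$ is bounded away from zero outside each neighbourhood of $u_*$.

\medskip
\emph{Step 1: $\lambda^1\ge(1-o(1))\hot$.} Straight segments show that $H(u)\to0$ as $u\to u_*$. Choose a closed ball $O$ about $u_*$ on which $H\le H_*/2$. Then
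\[
A:=\max\Big\{\Lsw,\ \tfrac12\Lambda,\ \sup_u\big[\beta_MH(u)-(\beta_{M-1}-\beta_M)V(u)\big]\Big\}<\Lambda .
\]
Consider the routes in Step 1 of the previous proof, started with $u^M\in O$. In the first stage $\Phi$ rises by at most $\frac12\Lambda+\eta$. In a later stage, chain $M$ moves a point $u$ only after the jump $S_{M-1}$ has lowered $\Phi$ by $(\beta_{M-1}-\beta_M)V(u)$. All other moves rise by at most $\Lsw+\eta$. So these routes have height at most $\Phi(\bu)+A+\eta$.

Let $\E_M$ and $\Var_M$ refer to integration over $x^M$ alone. The Poincar\'e inequality of the hottest chain and Cauchy--Schwarz give
\begin{align*}
\Var_\Pi f&\le\E\Var_Mf+\E\big(\E_M(f-f_*)\big)^2\\
&\le\frac{\cE^1(f)}{\hot}+2\int_{\{u^M\in O\}}(f-f_*)^2d\Pi+2\nu_M(O^c)\int(f-f_*)^2d\Pi .
\end{align*}
The second term is $o(1)\cE^1(f)/\hot$ by Lemma \ref{routes}, since $A<\Lambda$. So is the third, by \eqref{PI} and because $\nu_M(O^c)\le e^{-\kappa/\eps}$.

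\medskip
\emph{Step 2: $\lambda^\infty\le(1+o(1))\hot$.} Take a function on $\R^n$ with variance one under $\pi_M$ and Dirichlet energy at most $(1+\eps)\hot$. Let $G$ be its conditional mean given $u$. Lemma \ref{red}(c) for one chain gives
\begin{equation}\label{G}
\Var_{\nu_M}G\ge1-o(1),\qquad \tau_M\int|\nabla G|^2d\nu_M\le(1+\delta_r+o(1))\hot .
\end{equation}
We modify $G$ so that it vanishes near $u_*$. Fix $q>2$ such that the Sobolev space $W^{1,2}$ embeds in $L^q$ on balls of $\R^r$. Fix $\eta>0$ with $q\eta<(q-2)\Lambda$. Let $O'$ be a ball about $u_*$ on which $\beta_MV\le\eta$, and subtract from $G$ its Lebesgue mean over $O'$. The Sobolev--Poincar\'e inequality gives
\[
\int_{O'}|G|^qdu\le C\Big(\int_{O'}|\nabla G|^2du\Big)^{q/2}\lesssim(e^{\eta/\eps}\hot)^{q/2}\le e^{-\kappa/\eps}\hot .
\]
Put $G_1=\operatorname{sign}(G)(|G|-\eps)_+$. Then $|G_1-G|\le\eps$, $|\nabla G_1|\le|\nabla G|$ and $G_1^2\le\eps^{2-q}|G|^q$. As $\nu_M\lesssim1$, we get $\int_{O'}G_1^2d\nu_M=o(\hot)$.

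Let $\zeta\in[0,1]$ be a fixed Lipschitz function that vanishes near $u_*$ and equals one outside $O'$. By the triangle inequality in $L^2(\nu_M)$, the function $g=\zeta G_1$ still satisfies \eqref{G}. On the support of $g$, $V$ is bounded away from zero. So Lemma \ref{red}(b) gives $\nu_l\le e^{-\kappa/\eps}\nu_M$ there, for all $l<M$.

The function $f=\sum_lg(u^l)$ is invariant under swaps once $k\ge r$. It satisfies $\Var_\Pi f\ge1-o(1)$ and $\cE^0(f)\le(1+\delta_r+o(1))\hot$. Hence $\limsup\lambda^\infty/\hot\le1+\delta_r$. The left side does not depend on $r$, and $\delta_r\to0$ as $r\to\infty$. Since $\lambda^1\le\lambda^c\le\lambda^\infty$, the theorem follows.
\end{proof}

\end{document}
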